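# A Short Convergence Proof for the Totally Asynchronous Block-Based Heavy Ball Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the exponential convergence rate of the totally asynchronous heavy ball algorithm of Hustig-Schultz, Hendrickson, Hale, and Sanfelice. As in their work, the objective is convex and twice continuously differentiable, its Hessian is diagonally dominant on a compact box, and the step size and momentum are suitably small. We keep their parameter ranges and rate constant. The proof is one scalar inequality followed by one induction on time. Errors are measured on the entries that agents use. Progress is measured in operation cycles, which are the original ones when messages arrive in order and otherwise also wait for overtaken messages. The bound can fail without either convention.**

## I. Introduction

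An algorithm is *totally asynchronous* if it tolerates unbounded delays in computation and communication [2, Chapter 6]. Hustig-Schultz, Hendrickson, Hale, and Sanfelice [1] introduced such a version of Polyak's heavy ball method [3], in which an agent takes two projected steps in its own coordinate whenever it computes. Their main result [1, Theorem 4.5] states that, under diagonal dominance, the error bound shrinks by a fixed factor in each cycle of computations and communications.

The proof is only outlined in [1]. Its route was carried out for Nesterov's method in [4], and by Pond, Zhao, and Hale [5] for a family of methods that includes heavy ball [5, Theorem 3 and Corollary 1]. The latter is the closest earlier proof that we know of. It introduces two auxiliary synchronous algorithms, with a fixed-point lemma for each, and proves a contraction over two synchronous time steps. It then builds nested sets, verifies the synchronous convergence and box conditions of [2], and proves that the sets are forward invariant before deriving the rate.

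We work directly with the asynchronous algorithm. The key observation is that nothing has to be gained by composing the two steps. *One* step already returns a number whose error is at most $a$ times the largest error of its inputs, where $a$ is exactly the constant of [1]. The second step needs only the same estimate again. Every pair of values in use is either initial or was computed from an earlier state, at most one cycle back, so induction on time finishes the proof. The synchronous algorithms, the two-step contraction, the nested sets, and the invariance lemma are all unnecessary.

The tools are classical. Our scalar inequality adds a momentum term to the row-sum estimate for gradient steps in [2] and [6, Lemma 3]. Operation cycles come from [7], [6], and resemble the epochs of [8]. The induction is in the spirit of the comparison principle for delayed recursions in [9, Lemma 3.3]. Our contribution is the reduction of the theorem to these two steps, and we invoke no result from these works.

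Two points in the statement in [1] need care. Its norm includes stored entries that are never updated or used, and it does not say how to count cycles when an old message overwrites a newer one. We omit those entries, and we count a cycle once such overwriting can no longer undo it. For a complete graph with in-order delivery, our bound is verbatim that of [1]. Remark 4.7 and Section V show that the bound can fail without either convention.

Section II collects notation and two elementary facts, and Section III states the problem. Section IV contains the algorithm, the theorem, and the proof. Section V gives an example.

## II. Preliminaries

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$ and $\mathcal V=\{1,\dots,N\}$. The maximum norm is $\|\cdot\|_\infty$, and $\Pi_I$ is the projection onto a nonempty closed interval $I$. For $f:\mathbb R^N\to\mathbb R$, we write $\nabla_i f=\partial f/\partial x_i$ and $H=\nabla^2 f$. Superscripts name agents and subscripts name coordinates.

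### B. Properties of Projections

(P1) $|\Pi_I[u]-\Pi_I[v]|\le|u-v|$ for all $u,v\in\mathbb R$.

(P2) If $u^*$ minimizes a differentiable function $\varphi$ over $I$, then $u^*=\Pi_I[u^*-\gamma\varphi'(u^*)]$ for each $\gamma>0$. Indeed, either $\varphi'(u^*)=0$, or $u^*$ is an endpoint and the step points out of $I$.

## III. Problem Statement

A network of $N$ agents minimizes $f$ over $X\subset\mathbb R^N$, with agent $i$ responsible for coordinate $i$.

*Problem 1:* Establish the convergence rate in [1, Theorem 4.5] from first principles, for the same algorithm and parameters and with no bound on delays. $\triangle$

## IV. Asynchronous, Double-Update Heavy Ball

### A. Modeling

The assumptions on $X$ and $f$ are those of [1].

*Assumption 4.1:* $X=X_1\times\dots\times X_N$, where each $X_i$ is a nonempty compact interval.

*Assumption 4.2:* $f$ is convex and twice continuously differentiable.

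*Assumption 4.3:* There is $\mu>0$ such that $|H_{ii}(x)|-\sum_{j\ne i}|H_{ij}(x)|\ge\mu$ for all $i\in\mathcal V$ and $x\in X$.

Let $x^*$ minimize $f$ over $X$. It exists by compactness, and it is unique because $H\succeq\mu I$ on $X$ by Gershgorin's theorem.

The *essential neighbors* of agent $i$ form the set $\mathcal N_i$ of indices $j\ne i$ such that $\nabla_i f$ depends on $x_j$. Put $\mathcal M_i:=\mathcal N_i\cup\{i\}$. Agent $i$ stores $z^i=(x^i,y^i)\in X\times X$, written $(z^i_1,z^i_2)$ in [1]. We call its pair $(x^i_j,y^i_j)$ *active* if $j\in\mathcal M_i$. The other pairs never change and do not affect any computation.

For $x\in X$ and $v\in X_i$, one heavy ball step in coordinate $i$ is

$$T_i(x,v):=\Pi_{X_i}\big[x_i-\gamma\nabla_i f(x)+\lambda(x_i-v)\big]. \tag{1}$$

The two steps taken by agent $i$ are

$$\kappa^i(z^i):=T_i(x^i,y^i_i),\qquad \tilde\kappa^i(z^i):=T_i(w^i,x^i_i), \tag{2}$$

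where $w^i\in X$ is $x^i$ with its $i$-th entry replaced by $\kappa^i(z^i)$.

Let $K^i\subset\mathbb N$ be the times at which agent $i$ computes, and let $R^{i,j}\subset\mathbb N$ be the times at which it receives a message from $j\in\mathcal N_i$. As in [1], events at time $k$ take effect in the state at time $k+1$.

**Algorithm 1** (from [1]). Start from arbitrary states $z^i(0)\in X\times X$. For each $k\in\mathbb N$ and $i\in\mathcal V$:

1. If $k\in K^i$, set $(x^i_i,y^i_i)(k+1)=(\tilde\kappa^i,\kappa^i)(z^i(k))$ and send this pair to the essential neighbors.
2. If $k\in R^{i,j}$, set $(x^i_j,y^i_j)(k+1)$ to the arriving pair, which is $(\tilde\kappa^j,\kappa^j)(z^j(t))$ for some $t\in K^j$ with $t\le k$.
3. Leave every other pair unchanged.

For $j\in\mathcal M_i$, let $\theta^i_j(k)$ be the time at which agent $j$ computed the pair $(x^i_j,y^i_j)(k)$, with $\theta^i_j(k)=-1$ if that pair has not yet been overwritten. Note that $\theta^i_j(k)<k$.

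### B. Convergence Rate of Algorithm 1

The total asynchrony assumption serves only to ensure that cycles keep being completed.

*Assumption 4.4:* The sets $K^i$ and $R^{i,j}$ are unbounded, and $\theta^i_j(k)\to\infty$ as $k\to\infty$ for each active pair.

Set $k_0=0$. For $m\ge1$, cycle $m$ ends at the least time $k_m$ such that

$$\theta^i_j(k)\ge k_{m-1}\quad\text{for all } k\ge k_m,\ i\in\mathcal V,\ j\in\mathcal M_i, \tag{3}$$

with $k_m=\infty$ if there is no such time. Define $\mathrm{ops}(k):=\max\{m:k_m\le k\}$. The finite $k_m$ increase strictly. Under Assumption 4.4 they are all finite, so $\mathrm{ops}(k)\to\infty$.

If each link delivers messages in order, then every $\theta^i_j$ is nondecreasing. In that case $k_m$ is the first time by which every agent has computed at or after $k_{m-1}$ and all its essential neighbors have received such an update. This is the count in [1]. In-order delivery is explicit in [7, Assumption 6.c] and [5], but (3) does not require it.

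Let $E(k)$ be the largest error in an active pair:

$$E(k):=\max_{i\in\mathcal V}\ \max_{j\in\mathcal M_i}\ \max\big\{|x^i_j(k)-x^*_j|,\ |y^i_j(k)-x^*_j|\big\}.$$

*Theorem 4.5 (Exponential convergence rate): Let Assumptions 4.1–4.3 hold, and let*

$$0<\gamma<\frac{1}{\max_{i\in\mathcal V}\max_{\eta\in X}|H_{ii}(\eta)|},\qquad 0<\lambda<\frac{\gamma\mu}{2},\qquad a:=1-\gamma\mu+2\lambda. \tag{4}$$

*Then $a\in(0,1)$, and every solution of Algorithm 1 satisfies*

$$E(k)\le a^{\mathrm{ops}(k)}E(0)\qquad\text{for all }k\in\mathbb N. \tag{5}$$

*In particular, $E(k)\to0$ if Assumption 4.4 also holds.*

The proof rests on the following estimate for a single step.

*Lemma 4.6: Let Assumptions 4.1–4.3 and (4) hold, and let $x\in X$ and $v\in X_i$. If $|v-x_i^*|\le r$ and $|x_j-x_j^*|\le r$ for all $j\in\mathcal M_i$, then $|T_i(x,v)-x_i^*|\le ar$.*

*Proof:* Put $e=x-x^*$. The mean value theorem, applied to the scalar function $\nabla_i f$, gives a point $\eta\in X$ such that

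$$\nabla_i f(x)-\nabla_i f(x^*)=\sum_{j\in\mathcal M_i}h_je_j,\qquad h_j:=H_{ij}(\eta).$$

Convexity and (4) give $0\le\gamma h_i<1$. By (P2) in coordinate $i$, we have $x_i^*=\Pi_{X_i}[x_i^*-\gamma\nabla_i f(x^*)]$. Hence (P1) and Assumption 4.3 yield

$$\begin{aligned}
|T_i(x,v)-x_i^*|&\le\Big|(1+\lambda-\gamma h_i)e_i-\gamma\sum_{j\in\mathcal N_i}h_je_j-\lambda(v-x_i^*)\Big|\\
&\le\Big(1+2\lambda-\gamma h_i+\gamma\sum_{j\in\mathcal N_i}|h_j|\Big)r\ \le\ ar.\qquad\blacksquare
\end{aligned}$$

*Proof of Theorem 4.5:* Since $2\lambda<\gamma\mu\le\gamma|H_{ii}|<1$, we have $a\in(0,1)$. We prove (5) by strong induction on $k$. Take any active pair $(x^i_j,y^i_j)(k)$ and put $t=\theta^i_j(k)<k$.

If $t=-1$, as is always the case for $k=0$, the pair is initial and $\mathrm{ops}(k)=0$ by (3). Its errors are then at most $E(0)=a^{\mathrm{ops}(k)}E(0)$.

Otherwise the pair is $(\tilde\kappa^j,\kappa^j)(z^j(t))$, and (3) gives $\mathrm{ops}(t)\ge\mathrm{ops}(k)-1$. By Lemma 4.6 with $r=E(t)$, the error of $\kappa^j$ is at most $aE(t)\le E(t)$. The lemma therefore applies with the same $r$ to the second step in (2). By the induction hypothesis, both entries of the pair have error at most

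$$aE(t)\le a^{1+\mathrm{ops}(t)}E(0)\le a^{\mathrm{ops}(k)}E(0).$$

Taking the maximum over active pairs proves (5). $\blacksquare$

*Remark 4.7 (Relation to the original statement):* With $z^*=(x^*,x^*)$ and $b=1-\gamma\mu+\lambda$, the bound in [1, Theorem 4.5] reads

$$\max_{i\in\mathcal V}\|z^i(k)-z^*\|_\infty\le\max\{a_1,a_2\}^{\mathrm{ops}(k)}\max_{i\in\mathcal V}\|z^i(0)-z^*\|_\infty, \tag{6}$$

where $a_1=b^2+\lambda+\lambda b$ and $a_2=b+\lambda=a$. Since $0<a_1=ba+\lambda<b+\lambda=a$, the constant in (6) is exactly our $a$.

The left side of (6) equals $\max\{E(k),F\}$, where $F$ is the largest error in an inactive pair, or zero if there is none. The number $F$ does not depend on $k$. If $F=0$, as for a complete graph, then (6) is identical to (5). If $F>0$, then (6) is false for large $k$ under Assumption 4.4, because its right side tends to zero. So (5) gives (6) whenever (6) can hold, and gives the bound on active pairs in all cases.

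## V. Numerical Example

The following example can be checked by hand. Let $N=2$, $X=[-1,1]^2$, and $f(x)=x_1^2+x_2^2-x_1x_2$, so that $\mu=1$, $x^*=0$, and all pairs are active. Take $\gamma=1/4$ and $\lambda=1/10$, which satisfy (4) with $a=0.95$. Start both agents at $x^i=(1,1)$ and $y^i=(-1,-1)$, so that $E(0)=1$. A computation from this state returns $(\tilde\kappa^i,\kappa^i)=(0.72,\,0.95)$.

First, let both agents compute at time $0$, with immediate delivery. Then $\mathrm{ops}(1)=1$ and $E(1)=0.95=aE(0)$. Hence the constant in (5) cannot be lowered in general.

Next, fix $n\ge3$, and let both agents compute at every time, except that agent 1 idles at time $n$. Deliver every message immediately, except for the first message of agent 1, which arrives at time $n$. Assumption 4.4 holds. A count that ignored overtaking would record $n-1$ cycles by time $n$. However, the late message gives $E(n+1)\ge0.95>a^{n-1}E(0)$. Thus the bound requires either in-order delivery or a count, such as (3), that accounts for overtaken messages.

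## VI. Conclusion

The convergence rate of the algorithm in [1], measured on active pairs and in the cycles (3), follows from a one-step scalar estimate and an induction on time. The parameter ranges and the rate constant are unchanged, and that constant can be attained in the first cycle.
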